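# Proximal Iterative Hard Thresholding Is an Optimal First-Order Method for Sparse Group Recovery with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine to leading order how many Gaussian measurements first-order methods need to recover a highly sparse signal with group structure. Let $H_1$ and $H_2$ be the entropies of the active groups and of the active entries within them. For each signal $x^*$ we give an explicit threshold $m^*(x^*)\le 2(H_1+H_2)$, with equality in the worst case. Above it, proximal hard thresholding for the box-constrained sparse group $\ell_0$ model converges linearly to $x^*$. Below it, at any fixed signal-to-noise ratio, accurate recovery needs a number of matrix–vector products proportional to the number $m$ of measurements. This holds for every method, even with unlimited computation and knowledge of the nonzero values. The same iteration attains the exact minimax constant in noise. In contrast, the worst-case threshold of the optimally tuned sparse group Lasso is $2(\sqrt{H_1}+\sqrt{H_2})^2$. With $D$ nested levels of sparsity, its loss can reach a factor $D$.

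## 1 Introduction

Many signals have few active groups of coordinates and few active coordinates in each group. Ye and Li [1] model this by
$$\min\ f(x)+\lambda\|x\|_0+\mu\|x\|_{2,0}\quad\text{s.t.}\quad x\in\Omega:=\{x:-l\le x\le u\},\tag{1.1}$$
where $l,u\ge0$ and $\|x\|_{2,0}$ counts nonzero groups. They study the convergence of a proximal iterative hard thresholding method, PIHT-SGB, to a local minimizer. Their experiments ask for more. With $f(x)=\frac12\|Ax-b\|^2$ and Gaussian $A\in\mathbb R^{m\times n}$, they test when the method finds the true signal, and how much the groups and the box help.

Suppose there are $q$ groups of size $w$, at most $k$ are active, and each has at most $r$ nonzero entries. Put
$$s=kr,\qquad H_1=k\log\lfloor q/k\rfloor,\qquad H_2=s\log\lfloor w/r\rfloor,\qquad H=H_1+H_2 .$$

### 1.1 Sparse Group Lasso

The usual relaxation of (1.1) penalizes $\lambda\|x\|_1+\mu\|x\|_{2,1}$ [2]. Cai, Zhang and Zhou [3] showed that its sample complexity and error have essentially the optimal order. Leading constants are known for a single kind of sparsity. The $\ell_1$ threshold is $2s\log(n/s)$ when $s\ll n$ [4], a convex method attains the exact minimax error [5], and block thresholds are given in [6]. For long dense groups, nonconvex message passing beats the group Lasso [7, 8]. Oymak et al. [9] showed that sums of norms can be far from optimal for some other combinations of structures.

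### 1.2 Sparse Group $\ell_0$-Regularized Optimization

PIHT-SGB extends a method of Lu [10]. Structured hard thresholding succeeds with $O(H+s)$ measurements [11, 12] and attains minimax rates up to constants [13]. For plain sparsity, Ndaoud [14] analyzed decreasing thresholds. Sharp conditions depending on the signal magnitudes appear in successive decoding [15, 16] and message passing [17].

Less is known about optimality. For plain sparsity, evidence of an algorithmic barrier near $2s\log(n/s)$ comes from the optimization landscape [18] and from low-degree tests [19]. Celentano, Montanari and Wu [20] proved sharp lower bounds for first-order methods with a *fixed* number of iterations, in the proportional regime.

This paper makes three contributions. Firstly, we bound the error of hard thresholding, for every signal and noise level, by an explicit quantity $\mathcal E$ (Theorem 3.4). The iteration uses neither sample splitting nor a message-passing correction.

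Secondly, we prove a matching lower bound for all methods that access $A$ through matrix–vector products (Theorem 3.6). The number of products needed for fixed accuracy therefore jumps from $O(1)$ to order $m$ at $m^*(x^*)$. To our knowledge this is new even without groups. The two theorems also give the exact minimax constant.

Thirdly, we find the worst-case threshold of the sparse group Lasso (Theorem 4.1). Hard thresholding pays for the sum of the entropies, whereas a sum of norms pays for the square of the sum of their square roots.

The results concern a signal fixed independently of $A$, and they are sharp when $m\gg s$. The lower bound counts products, not running time. Since $m$ products reveal $A$, its order cannot be increased.

Section 2 gives the proximal operator and the method. Section 3 proves the upper and lower bounds, Section 4 treats the sparse group Lasso, and Section 5 concludes.

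**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\Pi$ denotes projection, and $A_J$ consists of the columns indexed by $J$. We fix $\varepsilon\in(0,1/2]$. Positive constants $c,C,C'$ depend only on $\varepsilon$ and the depth $D$ defined below.

## 2 Proximal Operator and Solution Method

We allow $D$ nested levels. The coordinates are the leaves of a rooted tree in which each node of depth $i-1$ has $q_i$ children, $1\le i\le D$. A node is identified with the group of leaves below it, and it is *active* if the signal is nonzero there.

A signal is *admissible* if each node of depth $i-1$ has at most $r_i$ active children, where $1\le r_i\le q_i$. Set $k_0=1$ and
$$k_i=r_1\cdots r_i,\quad s=k_D,\quad L_i=\log\lfloor q_i/r_i\rfloor,\quad H_i=k_iL_i,\quad H=\sum_iH_i .$$
Note that $q_ie^{-L_i}\le2r_i$. Problem (1.1) is the case $D=2$. An admissible signal is *flat* if it has exactly $s$ nonzero entries, all of equal magnitude.

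Throughout, $x^*\in\Omega$ is nonzero and admissible with support $T$. The bounds in $\Omega$ may be infinite. We observe
$$b=Ax^*+\sigma A_0,$$
where $A$ and the unobserved column $A_0$ have independent $N(0,1/m)$ entries.

### 2.1 Proximal operator

Let $N_i(J)$ be the number of depth-$i$ nodes meeting a set $J$ of coordinates.

**Proposition 2.1.** *Let $\lambda_i\ge0$, $z=\Pi_\Omega(y)$ and $g_j=\frac12\big(y_j^2-(y_j-z_j)^2\big)$. Give leaf $j$ the value $(g_j-\lambda_D)_+$. Give a node of depth $1\le i<D$ the value $(\Sigma-\lambda_i)_+$, where $\Sigma$ is the sum of its children's values. A minimizer of*
$$\tfrac12\|x-y\|^2+\sum_i\lambda_iN_i(\operatorname{supp}x),\qquad x\in\Omega,$$
*is obtained by setting $x_j=z_j$ if every non-root node containing $j$ has positive value, and $x_j=0$ otherwise. Every minimizer agrees with $z$ on its support, and $z_j^2\le2g_j\le y_j^2$.*

*Proof.* Replacing a nonzero $x_j\ne z_j$ by $z_j$ lowers the quadratic term without enlarging the support. It remains to maximize $\sum_{j\in J}g_j-\sum_i\lambda_iN_i(J)$ over $J$. By induction from the leaves, the value of a node is the best contribution of its subtree. The last inequalities follow from $y_jz_j\ge z_j^2$ and the definition of $g_j$. ∎

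For $D=2$, a group $G$ is kept when $\sum_{j\in G}(g_j-\lambda)_+>\mu$. The group test in [1, Section 2.1] uses $z_j^2/2$ in place of $g_j$, which can be wrong when a bound is active. For example, take $\Omega=[-1,1]$, $y=10$, $\lambda=\mu=1/2$ and unit step. That test returns $0$, with objective $50$, while $x=1$ has objective $41.5$. We use Proposition 2.1.

### 2.2 Solution method

Put $\nu=\varepsilon/100$ and
$$p(J)=\sum_iL_iN_i(J),\qquad \tilde p(J)=\sum_i\Big(L_i+\frac{3s}{\nu^2k_i}\Big)N_i(J).$$
Write $p(J\mid K)=p(J\cup K)-p(K)$, and likewise for $\tilde p$. Both conditional costs are nondecreasing in $J$ and nonincreasing in $K$. For $J\subseteq T$,
$$\tilde p(J\mid K)\le p(J\mid K)+3Ds/\nu^2.\tag{2.1}$$

**Algorithm 1.** Set $x^0=0$ and $\theta_{-1}=0$. For $t=0,1,\dots$, compute
$$\theta_t=\max\Big\{\frac{\theta_{t-1}}2,\ \Big(1+\frac\varepsilon{10}\Big)\frac{\|b-Ax^t\|}{\sqrt m}\Big\},\qquad y^t=x^t+A^\top(b-Ax^t),$$
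$$x^{t+1}\in\arg\min_{x\in\Omega}\ \tfrac12\|x-y^t\|^2+\theta_t^2\,\tilde p(\operatorname{supp}x).$$

For $D=2$ this is the proximal step for (1.1), with step size one and with $\lambda,\mu$ adjusted to the residual. Each iteration costs two matrix–vector products and $O(Dn)$ further operations. The method needs no knowledge of $\sigma$ or of the signal magnitudes.

## 3 Convergence and Complexity Analysis

We use two standard facts [21].

- **(G1)** For a standard Gaussian $a\times a'$ matrix $G$, with probability at least $1-2e^{-t^2/2}$, every unit vector $v$ satisfies $\big|\|Gv\|-\sqrt a\big|\le\sqrt{a'}+t$. Also $\mathbb E\|G\|\le\sqrt a+\sqrt{a'}$.
- **(G2)** A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/2}$.

### 3.1 Stalled supports

For $K\subseteq T$, let $R(K)=\|x^*_{T\setminus K}\|^2$ be the energy that remains once $K$ has been found.

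**Definition 1.** A set $K\subseteq T$ is *$M$-stalled* if
$$M\|x^*_J\|^2\le2\big(R(K)+\sigma^2\big)\,p(J\mid K)\qquad\text{for all }J\subseteq T\setminus K.\tag{3.1}$$
The set $T$ is always stalled. Define
$$\mathcal E(M)=\max\{R(K):K\text{ is }M\text{-stalled}\},$$
$$m^*=m^*(x^*)=\max_{K\subsetneq T}\ \min_{\emptyset\ne J\subseteq T\setminus K}\frac{2R(K)\,p(J\mid K)}{\|x^*_J\|^2}.\tag{3.2}$$

Thus $K$ is stalled when no further set of entries has enough energy to pay for its description. For $D=1$, with magnitudes sorted decreasingly, $m^*=2L_1\max_j\sum_{i\ge j}(x^*_i/x^*_j)^2$. This is the type of quantity that governs successive decoding [15, 16].

**Lemma 3.1.**

1. *We have $m^*\le2H$, and $\mathcal E(M)\le m^*\sigma^2/(M-m^*)$ for $M>m^*$.*
2. *If $x^*$ is flat, then $m^*=2H$, attained at $K=\emptyset$. Moreover, $\emptyset$ is $M$-stalled whenever $M\|x^*\|^2\le2H(\|x^*\|^2+\sigma^2)$.*

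*Proof.* Taking $J=T\setminus K$ in (3.2) gives $m^*\le2H$. If $K\ne T$ is stalled, inserting the minimizing $J$ into (3.1) gives $MR(K)\le m^*(R(K)+\sigma^2)$. This proves part 1.

A depth-$i$ node contains at most $s/k_i$ elements of $T$, so $p(J)\ge H|J|/s$ for $J\subseteq T$. For a flat signal, $|J|/s=\|x^*_J\|^2/\|x^*\|^2$. This proves part 2. ∎

### 3.2 Convergence analysis

For a set $F\subseteq T^c$ of false entries, put $\Delta(F)=\tilde p(F\mid T)$. Define $\bar\Delta(F)$ in the same way with weights $L_i+2s/k_i$. Then $\bar\Delta(F)\le\Delta(F)$ and $|F|\le\nu^2\Delta(F)$.

**Lemma 3.2.** $\sum_{F\subseteq T^c}e^{-\bar\Delta(F)}\le e^{2Ds}$.

*Proof.* Let $Z_i$ be this sum restricted to the nonempty subsets of one inactive depth-$i$ node, charging only the nodes in its subtree. Then $Z_D\le e^{-L_D}$. Since $s/k_i\ge r_{i+1}$, induction gives
$$Z_i\le e^{-L_i-2s/k_i}(1+Z_{i+1})^{q_{i+1}}\le e^{-L_i-2s/k_i+2r_{i+1}}\le e^{-L_i}.$$
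The maximal inactive nodes partition $T^c$, and at most $k_{i-1}q_i$ of them have depth $i$. The sum is therefore at most $\prod_i(1+Z_i)^{k_{i-1}q_i}\le\exp(2\sum_ik_i)$. ∎

Let $\tilde A$ be $A$ with the extra column $A_0$, and let $T_0=T\cup\{0\}$. Let $P_J$ project onto the range of $\tilde A_J$. Fix $\delta\in(0,1)$ and put $s'=s+\log(1/\delta)$.

**Lemma 3.3.** *There is $C_0\ge1$, depending only on $D$, such that the following hold with probability at least $1-\delta$ for all $F,F'\subseteq T^c$.*

- *(a) Every unit $v$ supported on $T_0\cup F$ satisfies $\big|\|\tilde Av\|-1\big|\le C_0\sqrt{(\Delta(F)+s')/m}$.*
- *(b) $\sqrt m\,\|A_{F'}^\top P_{T_0}\|\le(1+\nu)\sqrt{2\Delta(F')}+C_0\sqrt{s'}$.*
- *(c) $\sqrt m\,\|A_{F'}^\top P_F\|\le C_0\sqrt{\Delta(F)+\Delta(F')+s'}$ if $F\cap F'=\emptyset$.*

*Proof.* In (b) and (c) the projection is independent of $A_{F'}$. The left side is thus the norm of a standard Gaussian matrix with $|F'|$ rows and at most $s+1$ or $|F|$ columns, respectively. Apply (G1) with
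$$t^2/2=\bar\Delta(F)+\bar\Delta(F')+4Ds+\log(6/\delta),$$
omitting whichever set does not occur. By Lemma 3.2, each of the three families fails with probability at most $\delta/3$. The stated bounds follow from $\bar\Delta\le\Delta$ and $|F|\le\nu^2\Delta(F)$. ∎

**Theorem 3.4.** *If $m\ge Cs'$, then with probability at least $1-\delta$, Algorithm 1 satisfies, for every $t\ge0$,*
$$\|x^t-x^*\|^2\le(1+\varepsilon)\max\Big\{\mathcal E\big((1-\varepsilon)m\big),\ (1-\varepsilon/2)^t\|x^*\|^2\Big\}+\frac{C\sigma^2s'}m .$$

*Proof.* Work on the event of Lemma 3.3. Here $o(1)$ denotes a quantity bounded by $C'\sqrt{s'/m}$, which is as small as needed when $C$ is large. Since $b\neq0$, all $\theta_t$ are positive.

**Step 1: false entries.** Let $F_t=\operatorname{supp}x^t\setminus T$ and $B=40C_0/\varepsilon$. We prove by induction that
$$2\Delta(F_t)\le B^2s',\qquad\|x^t_{F_t}\|\le2B\theta_t\sqrt{s'}.\tag{3.3}$$
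This holds at $t=0$. Assume it at time $t$, and write $F=F_t$ and $\theta=\theta_t$.

Extend $h=x^t-x^*$ by $h_0=-\sigma$, so that $b-Ax^t=-\tilde Ah$. By (a),
$$\|b-Ax^t\|=(1+o(1))\|h\|,\qquad\|h\|\le\frac{(1+o(1))\theta\sqrt m}{1+\varepsilon/10}.\tag{3.4}$$
The vector $\zeta=y^t-x^*$ is $(I-\tilde A^\top\tilde A)h$ with coordinate $0$ removed. Hence (a) also gives
$$\|\zeta_T\|\le C'\theta\sqrt{s'}.\tag{3.5}$$

For any $F'\subseteq T^c$,
$$\zeta_{F'}=-A_{F'}^\top\tilde A_{T_0}h_{T_0}+(h_F-A^\top A_Fh_F)_{F'} .$$
Bound the first term by (a), (b) and (3.4). For the second, use (a) on $F'\cap F$ and (c) on $F'\setminus F$. By (3.3), its norm is at most $o(1)\,\theta(\sqrt{\Delta(F')}+\sqrt{s'})$. Since $(1+\nu)/(1+\varepsilon/10)\le1-0.08\varepsilon$, we obtain
$$\|\zeta_{F'}\|\le\theta\Big[(1-\varepsilon/20)\sqrt{2\Delta(F')}+2C_0\sqrt{s'}\Big].\tag{3.6}$$

Now take $F'=F_{t+1}$ and $K=T\cap\operatorname{supp}x^{t+1}$. Deleting $F'$ cannot improve the proximal objective, so
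$$\|\zeta_{F'}\|^2=\|y^t_{F'}\|^2\ge2\theta^2\tilde p(F'\mid K)\ge2\theta^2\Delta(F').$$
Together with (3.6), this gives $\sqrt{2\Delta(F')}\le B\sqrt{s'}$, and then $\|x^{t+1}_{F'}\|\le\|\zeta_{F'}\|\le B\theta\sqrt{s'}$. As $\theta\le2\theta_{t+1}$, (3.3) follows.

**Step 2: missed entries.** Put $z=\Pi_\Omega(y^t)$ and $R=R(K)$. Since $x^*\in\Omega$, we have $|z_j-x^*_j|\le|\zeta_j|$. Therefore
$$\|x^{t+1}-x^*\|^2\le R+C'\theta^2s'.\tag{3.7}$$
For $J\subseteq T\setminus K$, inserting $z_J$ cannot improve the proximal objective. Proposition 2.1 gives $\|z_J\|^2\le2\theta^2\tilde p(J\mid K)$. By (2.1) and (3.5),
$$\|x^*_J\|\le\theta\sqrt{2p(J\mid K)}+C'\theta\sqrt{s'}.\tag{3.8}$$

Let $M=(1-\varepsilon)m$ and suppose $(1-\nu)R>\mathcal E(M)$. No set $K'\supseteq K$ with $R(K')>(1-\nu)R$ is $M$-stalled. Starting from $K$, repeatedly add a set violating (3.1), until the remaining energy is at most $(1-\nu)R$. The conditional costs telescope, so the union $J$ of the added sets satisfies
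$$\|x^*_J\|^2\ge\nu R,\qquad2p(J\mid K)\le\frac{M\|x^*_J\|^2}{(1-\nu)(R+\sigma^2)}.$$
If the last term of (3.8) is at least $\nu\|x^*_J\|$, then $R\le C'\theta^2s'$ with a larger $C'$. Otherwise (3.8) gives
$$R+\sigma^2\le\varrho m\theta^2,\qquad\varrho:=\frac{1-\varepsilon}{(1-\nu)^3}\ge\frac12 .$$

**Step 3: contraction.** Set
$$\Lambda=\frac{\mathcal E(M)}{1-\nu}+\sigma^2,\qquad\Phi_t=\max\{\Lambda,\varrho m\theta_t^2\}.$$
In every case, including $(1-\nu)R\le\mathcal E(M)$, (3.7) yields
$$\|x^{t+1}-x^*\|^2+\sigma^2\le(1+C's'/m)\Phi_t.\tag{3.9}$$
We have $\varrho(1+\varepsilon/10)^2\le1-0.6\varepsilon$. The definition of $\theta_{t+1}$, with (3.4) at time $t+1$, gives $\varrho m\theta_{t+1}^2\le(1-\varepsilon/2)\Phi_t$. Likewise $\varrho m\theta_0^2\le(1-\varepsilon/2)(\|x^*\|^2+\sigma^2)$. Hence
$$\Phi_t\le\max\{\Lambda,\ (1-\varepsilon/2)^{t+1}(\|x^*\|^2+\sigma^2)\}.$$
Substitute this into (3.9) and subtract $\sigma^2$. ∎

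### 3.3 Complexity analysis

**Definition 2.** A *$(Q_1,Q_2)$-method* receives $b$ and adaptively requests at most $Q_1$ products $Av$ and $Q_2$ products $A^\top\omega$. It then outputs an estimate $\hat x$. It may use randomness and unlimited computation.

This covers gradient, accelerated, proximal and message-passing methods with arbitrary penalties or denoisers.

In the lower bound the method knows $x^*$ and $\sigma$, and the data are $b=A\pi x^*+\sigma A_0$. Here $\pi$ is a uniformly random automorphism of the tree. So only the locations of the entries are unknown. Note that $\mathcal E$ and $m^*$ are invariant under $\pi$.

The proof uses Gaussian conditioning, as in [22], and an information count for adaptive queries, as in [23]. The next lemma is a form of the all-or-nothing phenomenon [24]. It allows the channel gains to depend on the signal and on the noise, which is what lets us treat many adaptive queries. Write $I(\cdot\,;\cdot)$ for mutual information.

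**Lemma 3.5.** *Let $X$ be a random unit vector with finitely many values and at most $s$ nonzero entries, and let $X'$ be an independent copy. Suppose they agree wherever both are nonzero, and*
$$\mathbb E\exp\big(S\langle X,X'\rangle/2\big)\le2^s.\tag{3.10}$$
*Let $Y=aX^\top+Z+\Xi$, where $Z\in\mathbb R^{d\times n}$ is standard Gaussian and independent of $X$. The random $a$ and $\Xi$ are arbitrary, subject to $\|a\|^2=S$ and $\mathbb E\|\Xi\|\le\sqrt d$. Then*
$$I(X;Y)\ge S/2-s-6\sqrt{S(s+d)}.$$

*Proof.* The variational formula for relative entropy, applied to the posterior of $X$, gives
$$I(X;Y)\ge\sqrt S\,\mathbb E\|YX\|-\mathbb E\log\mathbb E_{X'}e^{\sqrt S\|YX'\|}.$$
The first term is at least $S-2\sqrt{Sd}$.

Let $\alpha=\langle X,X'\rangle\ge0$, and let $X''$ be the part of $X'$ outside $\operatorname{supp}X$. Then $\|X''\|^2=1-\alpha$ and
$$\sqrt S\|YX'\|\le S\alpha+\sqrt S\|ZX''\|+\sqrt S\big(\|Z_{\operatorname{supp}X}\|+\|\Xi\|\big).$$
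The last term does not depend on $X'$, and its mean is at most $\sqrt S(\sqrt s+2\sqrt d)$. By (G2) and (3.10),
$$\mathbb E\,e^{S\alpha+\sqrt S\|ZX''\|}\le\mathbb E\,e^{S\alpha+\sqrt{Sd}+S(1-\alpha)/2}\le2^se^{S/2+\sqrt{Sd}}.$$
Jensen's inequality finishes the proof. ∎

Put $\psi(y)=-y-\log(1-y)$. This function is increasing on $[0,1)$, and $\psi(y)\le y^2$ on $[0,1/2]$.

**Theorem 3.6.** *Let $\sigma>0$, let $K\ne T$ be $(1+\varepsilon)m$-stalled, and set $R=R(K)$ and $\kappa=R/(R+\sigma^2)$. If*
$$s+Q_1+(Q_1+Q_2+1)\psi(\kappa)\le c\kappa m,\tag{3.11}$$
*then every $(Q_1,Q_2)$-method satisfies*
$$\mathbb P\big(\|\hat x-\pi x^*\|^2\ge(1-\varepsilon)R\big)\ge1-\varepsilon .$$
*In particular, one may take $R=\mathcal E((1+\varepsilon)m)$ when this is positive.*

*Proof.* Rescale so that $R=1$, and put $S=(1+\varepsilon)\kappa m$. We may assume that the method is deterministic.

**Step 1: a simpler prior.** Among the children of each depth-$(i-1)$ node, fix $r_i$ disjoint bins of size $e^{L_i}$. Give active siblings distinct bin numbers. Embed the active subtree from the root downward: send each active node to a uniformly random child of its parent's image, within its assigned bin, using independent offsets.

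Such an embedding extends to an automorphism. Composing it with an independent uniform automorphism gives the law of $\pi x^*$. Reveal the latter automorphism and relabel the columns accordingly. Also reveal the offsets of all nodes meeting $K$.

The signal is now $x_{\rm known}+X$, where $X$ is the embedded copy of $x^*_{T\setminus K}$. Two independent embeddings can use the same coordinate only for the same entry, because the bin numbers along its path identify that entry. They agree on all of $J\subseteq T\setminus K$ with probability $e^{-p(J\mid K)}$. Since $K$ is stalled, $S\|x^*_J\|^2/2\le p(J\mid K)$. Summing over $J$ proves (3.10).

One extra product $Ax_{\rm known}$ converts $AX+\sigma A_0$ into the original data. We may therefore take $b=AX+\sigma A_0$, allow $Q_1+1$ right queries $v\mapsto Av$, and regard $\hat x$ as an estimate of $X$.

**Step 2: the law of the answers.** Let $G=\sqrt m\,[A,A_0]$ and $\tilde X=(X,\sigma)$, so that $\sqrt m\,b=G\tilde X$. We may take the right queries $v_1,v_2,\dots$ to be orthonormal. View them in $\mathbb R^{n+1}$ and define
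$$V_t=\operatorname{span}(v_1,\dots,v_t),\quad\tilde X_t=\Pi_{V_t^\perp}\tilde X,\quad\beta_t=\|\tilde X_t\|,\quad\gamma_t=\langle v_t,X\rangle .$$
Then $\beta_0^2=1/\kappa$ and $\beta_{t-1}^2=\beta_t^2+\gamma_t^2$. Gram–Schmidt applied to $\tilde X,v_1,v_2,\dots$ gives
$$\tilde v_0=\frac{\tilde X}{\beta_0},\qquad\tilde v_t=\frac{\beta_t}{\beta_{t-1}}v_t-\frac{\gamma_t}{\beta_t\beta_{t-1}}\tilde X_t .$$
The span of $\tilde v_0,\dots,\tilde v_t$ is $\tilde V_t=V_t\oplus\mathbb R\tilde X_t$.

Treat the receipt of $b$ as right step $0$. After each right step we grant a free left query along the new part of the answer. The span $U$ of all left queries then contains $G\tilde V_t$. If $U=\mathbb R^m$, the method knows $A$ and needs no further queries.

Given $X$ and the values of $G$ on $\tilde V_t$ and of $G^\top$ on $U$, the block of $G$ between their orthogonal complements is standard Gaussian. This follows by induction from rotational invariance, since each query is determined by the past.

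At right step $t$ we thus have $\Pi_{U^\perp}G\tilde v_t=\chi_t\omega$. Here $\chi_t$ has the chi law with $m-\dim U$ degrees of freedom, and $\omega$ is an independent uniform unit vector in $U^\perp$. Moreover,
$$G^\top\omega=\chi_t\tilde v_t+\Pi_{\tilde V_t^\perp}\xi_t,$$
with a fresh standard Gaussian $\xi_t\in\mathbb R^{n+1}$.

In place of the answers at this step, give the method $\omega$, a scalar $y_t$, and the vector
$$Y_t=a_tX+\big[\Pi_{\tilde X_t^\perp}\xi_t\big]_{1,\dots,n},$$
where
$$y_0=\chi_0,\quad a_0=\frac{\chi_0}{\beta_0},\qquad y_t=\frac{\chi_t\beta_t}{\beta_{t-1}},\quad a_t=-\frac{\chi_t\gamma_t}{\beta_t\beta_{t-1}}\quad(t\ge1).$$
These data determine the answers. Indeed, with $v_0=0$, we have $\sqrt m\,A^\top\omega=y_tv_t+\Pi_{V_t^\perp}Y_t$. At step $0$, $\sqrt m\,b=\beta_0y_0\omega$. At later steps $Av_t$ lies in the updated $U$, so it is determined by $A^\top$ on $U$.

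Any other left query may be taken to be a unit vector orthogonal to $U$. Its answer is determined in the same way by $[\Pi_{\tilde X_t^\perp}\xi]_{1,\dots,n}$ with a fresh $\xi$, and we give the method that vector.

**Step 3: stopping and a final observation.** Put $\rho=\varepsilon^2/100$. At right step $t$, halt before answering if $\|\Pi_{V_t}X\|^2>\rho$. Otherwise release $y_t$, and then halt if $\chi_t^2>(1+\rho)m$. Both decisions are recorded in the transcript.

For $t\ge1$ we have $a_t^2=\chi_t^2(\beta_t^{-2}-\beta_{t-1}^{-2})$. Over the completed steps, telescoping gives
$$\sum_ta_t^2\le\frac{1+\rho}{1-\rho}\,\kappa m\le(1+\varepsilon/2)\kappa m .$$
Define $a_*\ge0$ by $a_*^2=S-\sum_ta_t^2$. Then $a_*^2\ge\varepsilon S/3$. After the run, reveal $Y_*=a_*X+\xi_*$, with fresh standard Gaussian $\xi_*\in\mathbb R^n$.

Let $V$ be the span of all right queries issued, together with $\hat x$ if there was no halt. With $d=Q_1+3$, we have $\dim V\le d$.

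Stack the vectors $Y_t$ and $Y_*$ into a matrix with $d$ rows, using pure noise for unused steps. It has the form in Lemma 3.5: each row of $\Xi$ comes from a one-dimensional Gaussian projection, so $\mathbb E\|\Xi\|_F^2\le d$. For the whole transcript $W$, including these rows, we get
$$I(X;W)\ge S/2-s-6\sqrt{S(s+d)}.\tag{3.12}$$

**Step 4: an upper bound on the information.** For any reference law independent of $X$, $I(X;W)$ is at most the mean relative entropy of the law of $W$ given $X$ from that reference. We choose the reference one observation at a time and use the chain rule.

- Each halting decision is compared with a fair coin. Together they cost at most $2d$. The vectors $\omega$ and the padding rows cost nothing.
- Each $y_t$ is compared with the law of $\chi_t$. The cost is zero for $t=0$, and at most $\frac m2\psi(\gamma_t^2/\beta_{t-1}^2)$ for $t\ge1$. Over the released scalars, $\sum_t\gamma_t^2/\beta_{t-1}^2\le2\rho\kappa$. The total cost is at most $2\rho^2S$.
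- Each $Y_t$ is compared with $N(0,I)$. Its covariance has one eigenvalue in $[1-\kappa,1]$ and all others equal to one. It costs at most $(a_t^2+\psi(\kappa))/2$. Each other left query costs at most $\psi(\kappa)/2$.
- The vector $Y_*$ is compared with $N(0,I+(S/d)\Pi_V)$. It costs at most
$$\tfrac12a_*^2\big(1-\|\Pi_VX\|^2\big)+\tfrac d2+\tfrac d2\log(1+S/d).$$

Use $\sum_ta_t^2+a_*^2=S$ and $\log(1+y)\le\sqrt y$ to obtain
$$I(X;W)\le\frac S2-\frac{\varepsilon S}6\,\mathbb E\|\Pi_VX\|^2+2\rho^2S+(Q_1+Q_2+1)\psi(\kappa)+3d+\sqrt{Sd}.\tag{3.13}$$

The terms $S/2$ in (3.12) and (3.13) cancel. By (3.11),
$$\frac\varepsilon6\,\mathbb E\|\Pi_VX\|^2\le2\rho^2+O(\sqrt c).$$
For small $c$, Markov's inequality gives $\mathbb P(\|\Pi_VX\|^2>\rho)\le\varepsilon/2$. A halt caused by some $\chi_t$ has probability at most $de^{-\rho^2m/8}\le32c/\rho^2\le\varepsilon/2$.

Outside these two events the method runs to completion and $\hat x\in V$. Then $\|\hat x-X\|^2\ge1-\rho\ge1-\varepsilon$. ∎

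Some noise is necessary in this theorem. With exact data and a finite prior, one generic linear measurement identifies the signal by exhaustive search.

**Corollary 3.7 (phase transition).** *Let $m\ge Cs$.*

1. *If $(1-2\varepsilon)m\ge m^*(x^*)$, then with probability at least $1-e^{-cm}$,*
$$\|x^t-x^*\|^2\le2(1-\varepsilon/2)^t\|x^*\|^2+C\sigma^2\qquad\text{for all }t.$$
2. *Suppose $(1+\varepsilon)m\le m^*(x^*)$. Let $K$ attain the maximum in (3.2), put $R=R(K)$, and let $0<\sigma^2\le R$. Every method using $Q$ products, with*
$$Q+1\le\frac{cm}{\log(1+R/\sigma^2)},$$
*has squared error at least $(1-\varepsilon)R$ on $\pi x^*$ with probability at least $1-\varepsilon$.*

*For flat signals, $m^*=2H$ and one may take $R=\|x^*\|^2$.*

*Proof.* In part 1, Lemma 3.1 gives $\mathcal E((1-\varepsilon)m)\le\sigma^2/\varepsilon$. Apply Theorem 3.4 with $\delta=e^{-cm}$.

In part 2, $K$ is $(1+\varepsilon)m$-stalled, $\kappa\ge1/2$, and $\psi(\kappa)\le\log(1+R/\sigma^2)$. Apply Theorem 3.6. ∎

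For a flat signal below the threshold, these methods do essentially no better than returning zero.

The corollary also describes the role of the box in this regime. Part 1 holds for every box containing $x^*$, while the method in part 2 knows all the nonzero values. Tightening common coordinate bounds therefore cannot change the threshold to leading order when $m\gg s$.

**Corollary 3.8 (exact minimax constant).** *Let $\Omega=\mathbb R^n$, $\sigma>0$, $H\ge Cs$ and $m\ge CH$. For each admissible $x^*$, with probability at least $1-e^{-cH}$, Algorithm 1 with parameter $\varepsilon/10$ satisfies*
$$\|x^t-x^*\|^2\le(2+\varepsilon)H\sigma^2/m$$
*for all large $t$. Conversely, every estimator based on $(A,b)$ has squared error at least $(2-\varepsilon)H\sigma^2/m$, with probability at least $1-\varepsilon$, for some admissible signal.*

*Proof.* The upper bound follows from Lemma 3.1 and Theorem 3.4 with $\log(1/\delta)=cH$.

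For the converse, put $\varepsilon'=\varepsilon/10$ and take a flat signal with $\|x^*\|^2=2H\sigma^2/((1+\varepsilon')m)$. Then $\emptyset$ is $(1+\varepsilon')m$-stalled, and $H\le\kappa m\le2H$. Every estimator is a $(0,m)$-method. Since $(m+1)\psi(\kappa)\le2m\kappa^2$, condition (3.11) holds for large $C$. Apply Theorem 3.6 with $\varepsilon'$. ∎

## 4 Comparison with the Sparse Group Lasso

For weights $\mu_i\ge0$, not all zero, consider
$$\min\ \Psi(x):=\sum_{i=1}^D\mu_i\sum_{G\text{ of depth }i}\|x_G\|\quad\text{s.t.}\quad Ax=b,\ \ x\in\Omega.\tag{4.1}$$
For $D=2$ this is the noiseless sparse group Lasso. For general $D$ it uses the tree norm studied in [25]. Put
$$m_\Psi=2\Big(\sum_i\sqrt{H_i}\Big)^2,\qquad\text{so that}\qquad2H\le m_\Psi\le2DH .$$

We use two further results, in which $g$ is a standard Gaussian vector.

- **(G3)** (Gordon [26]) Let $\Gamma$ be a standard Gaussian matrix with $m$ rows, and let $\mathcal U$ be a finite set of vectors of norm $a$. Then
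$$\mathbb E\min_{\|y\|=1}\max_{v\in\mathcal U}\langle y,\Gamma v\rangle\ge\mathbb E\max_{v\in\mathcal U}\langle g,v\rangle-a\sqrt m .$$
- **(G4)** ([27, Section 3]) Let $\sigma=0$ and $W^2=\mathbb E\operatorname{dist}^2(g,\partial\Psi(x^*))\le m-1$. Then $x^*$ is the unique solution of (4.1) with probability at least $1-\exp(-(\sqrt{m-1}-W)^2/2)$.

**Theorem 4.1.** *Let $\sigma=0$, $H\ge Cs$ and $r_2,\dots,r_D\ge C$.*

1. *If $m\ge(1+\varepsilon)m_\Psi$, there are weights for which (4.1) recovers each fixed admissible $x^*$ with probability at least $1-e^{-cH}$.*
2. *Let $m\le(1-\varepsilon)m_\Psi$ and let $x^*$ be flat. Suppose $u>0$ and no bound is active on $T$. With probability at least $1-e^{-cH}$, there is no choice of weights for which $x^*$ solves (4.1).*

*Proof.* **Part 1.** Set $r_{D+1}=1$ and $\mu_i=\sqrt{2L_i}+2\sqrt{r_{i+1}}$. For an inactive depth-$i$ node $G$, let $d_G$ be the distance from $g_G$ to the subdifferential at zero of the terms of $\Psi$ in its subtree.

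Let $e_G$ be the Euclidean norm of its children's distances, or $|g_j|$ if $G$ is the leaf $j$. Then $e_G$ is 1-Lipschitz and $d_G\le(e_G-\mu_i)_+$.

We claim that $\mathbb Ed_G^2\le2e^{-L_i}$. By induction from the leaves, $\mathbb Ee_G^2\le4r_{i+1}$. Hence (G2) gives
$$\mathbb Ed_G^2\le\int_0^\infty2t\,e^{-(\sqrt{2L_i}+t)^2/2}\,dt\le2e^{-L_i}.$$

The active nodes contribute to $\partial\Psi(x^*)$ a fixed vector supported on $T$, of norm at most $\sum_i\mu_i\sqrt{k_i}$. Summing over the maximal inactive nodes gives
$$W^2\le(\sqrt{m_\Psi}+2D\sqrt s)^2+(4D+1)s.$$
Apply (G4).

**Part 2.** Adding measurements preserves the optimality of $x^*$, so we may take $m=\lfloor(1-\varepsilon)m_\Psi\rfloor$. Fix a small $\eta>0$, depending only on $\varepsilon$ and $D$. Call level $i$ *large* if $H_i\ge\eta H$.

Let $J_i$ be the union of the maximal inactive nodes of depth $i$. Since $x^*$ is flat,
$$|J_i|=k_{i-1}(q_i-r_i)q_{i+1}\cdots q_D\ge s(e^{L_i}-1).$$
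At a large level, $L_i\ge\eta C$ and $m\le2DsL_i/\eta$. Thus $\log\lfloor|J_i|/m\rfloor\ge(1-\eta)L_i$ for large $C$.

Choose $m$ disjoint batches of $\lfloor|J_i|/m\rfloor$ indices in $J_i$. Let $\mathcal U$ consist of the vectors with one entry $1/m$ in each batch and zeros elsewhere. These vectors have norm $m^{-1/2}$.

Apply (G3) to $\sqrt m A_{J_i}$. The expected maximum of $N$ standard normals is $(1-o(1))\sqrt{2\log N}$ as $N\to\infty$. The min–max is $m^{-1/2}$-Lipschitz in the matrix, so it falls more than $1$ below its mean with probability at most $e^{-m/2}$. Together with (G1), this shows that with probability at least $1-e^{-cH}$,
$$\|A_T\|\le1+\eta,\qquad\max_{j\in J_i}\langle A_j,y\rangle\ge(1-2\eta)\sqrt{2L_i/m}\,\|y\|\tag{4.2}$$
for every $y$ and every large level $i$. This event does not involve the weights.

Suppose $x^*$ solves (4.1). Then some $A^\top y$ is the sum of a subgradient of $\Psi$ and a normal vector to $\Omega$ at $x^*$. Put $M_i=\mu_i+\dots+\mu_D$. Flatness and the assumptions on the box give
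$$\|A_T^\top y\|=\sum_i\mu_i\sqrt{k_i}>0,\qquad\langle A_j,y\rangle\le M_i\quad(j\in J_i).$$
Summation by parts and $r_i\ge C$ for $i\ge2$ yield
$$\sum_i\mu_i\sqrt{k_i}=M_1\sqrt{k_1}+\sum_{i\ge2}M_i(\sqrt{k_i}-\sqrt{k_{i-1}})\ge(1-\eta)\sum_iM_i\sqrt{k_i}.$$

The levels that are not large contribute at most a fraction $D\sqrt\eta$ of $\sum_i\sqrt{H_i}$. Using (4.2) and dividing by $\|y\|$, we obtain
$$1+\eta\ge(1-\eta)(1-2\eta)(1-D\sqrt\eta)\sqrt{m_\Psi/m}.$$
For small $\eta$, this contradicts $m\le(1-\varepsilon)m_\Psi$. ∎

For $D=1$, the worst-case thresholds $2H$ and $m_\Psi$ agree. The gap comes from combining levels, and it is largest when their entropies are equal.

For example, take $r_i=r$ and $q_i=rN^{r^{D-i}}$ with large integers $r$ and $N$. Then every $H_i$ equals $s\log N$, and $m_\Psi=D\cdot2H$. For (1.1), the sparse group Lasso then needs twice as many measurements as Algorithm 1. Over deeper hierarchies the ratio is unbounded.

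## 5 Conclusion

When $m\gg s$, the threshold (3.2) governs first-order recovery of each sparse group signal. Proximal hard thresholding converges linearly above it. Below it, no method recovers the signal stably with $o(m)$ matrix–vector products. Hard thresholding also attains the exact minimax constant, while the sparse group Lasso can miss the optimal recovery threshold for every choice of weights.

The analysis does not give sharp constants when $m$ is comparable to $s$. The experiments of [1] lie in that regime, and quantifying the benefit of a tight box there remains outside our results.
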